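# The Exact Threshold for Structural Recovery in High-Dimensional Time-Varying Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In longitudinal studies with many predictors, one wants to know which effects are present and when they change abruptly. Chen and Ran (2026) gave sufficient conditions for recovering this structure in a multi-outcome time-varying coefficient model. We determine how large the jumps have to be. In their setting, a polynomial-time procedure recovers the structure without an irrepresentable condition, under a jump condition that does not involve the number of predictors. For baseline covariates and a common or randomly thinned visit grid, we also allow smooth trends and subject-specific random curves of roughness $H$, and we prove matching upper and lower bounds. With $n$ subjects and $T$ visits each, the effective sample size for detecting a jump in dense data is $nT^{2H/(2H+1)}$. For piecewise constant effects and orthonormal active covariates, we find the minimax threshold for exact recovery, including its constant. Above it, the refitted estimator equals the oracle estimator with probability tending to one.

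## 1 Introduction

Longitudinal studies often record several outcomes at many visits, with more predictors than subjects. The time-varying coefficient model (Hastie and Tibshirani, 1993) lets each effect evolve over the follow-up period. Its structure consists of the active predictors and the times at which their effects jump.

Chen and Ran (2026) proposed Adaptive Joint Learning (AJL) to estimate this structure. Their main result (Theorems 3 and 4 there) recovers the active set and all changepoints. It assumes a block irrepresentable condition and jumps of order at least $\sqrt{M\log(pMK)/N}$, measured on the scale of the curves. Here $p$, $K$, $M$ and $N$ count predictors, outcomes, basis functions and visits. They give no lower bound, and their condition does not reflect the dependence within a subject.

Later work leaves these gaps open. Lu et al. (2026) classify smooth effects as zero, constant or varying. Song (2026) gives conditions for a fused group lasso to recover changepoints shared by all series. Results for high-dimensional regression (Wang et al., 2021; Xu et al., 2024) concern changes of the whole coefficient vector along one sample. For one sequence with independent noise, Verzelen et al. (2023) separate the costs of detection and localization, and Ke, Jin and Fan (2014) give a phase diagram for exact recovery. Reale, Price and Robertson (2026) obtain sharp exponents for dating one common break in a panel with independent noise.

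Dependence within a curve has been studied for other targets. Cai and Yuan (2011) found the sparse-to-dense transition for a smooth mean, and Berger and Holzmann (2025) showed how rough paths affect derivative estimation. For a single Brownian-type path observed with noise, the rate $T^{-1/4}$ for jump sizes is known from financial econometrics (Lee and Mykland, 2012; Koike, 2017; Bibinger, Neely and Winkelmann, 2019). Romano et al. (2022) detect changes in a related model. These are the closest precedents for our case $H=1/2$.

This paper makes three contributions. Let $P$ be the number of intercept and active coefficient curves, and let $J$ bound the number of changepoints.

1. **Weaker conditions in the setting of Chen and Ran.** We remove the irrepresentable condition and replace $\log(pMK)$ in the jump condition by $\log(PM)$. Under a logarithmic spacing condition, it becomes $\log J$ (Theorems 1 and 2).
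2. **The minimax rate under dependence.** We find the order of the smallest recoverable jump for every sampling frequency, spacing, smoothness and localization tolerance (Theorem 3).
3. **The exact threshold.** Consider dense data with measurement noise of level $\sigma$ and random curves of level $\rho$. For piecewise constant effects, orthonormal active covariates and $J\to\infty$, exact recovery is possible above, and impossible below,
$$
\max\Big\{\gamma_H\frac{\rho h_0^{H}}{\sqrt n}\Big(\sqrt{2\log (P/h_0)}+\sqrt{2\log J}\Big),\ \ \sigma\sqrt{\frac{8M\log J}{N}}\Big\},\qquad h_0=\Big(\frac{\sigma^2}{\rho^2T}\Big)^{\frac1{2H+1}},
$$
where $\gamma_H$ is explicit (Theorem 4).

Two difficulties arise. With random visits, the subject effects do not cancel in a difference of local averages. We show that generalized least squares nevertheless attains the variance of a common grid asymptotically. Also, the noise has long-range dependence, so distant jumps do not give independent tests. We handle this by hiding part of each jump in the random curve and part in the measurement noise.

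Section 2 describes the model and the method, and Section 3 gives the algorithms. Section 4 states the results, and Section 5 concludes. The proofs are in the Appendix.

## 2 Methodology

### 2.1 The Time-Varying Coefficient Model

Subject $i\le n$ is seen at times $t_{il}\in[0,1]$, $l\le T_i$, and
$$
y_{ilk}=\sum_{j=0}^p x_{ij}(t_{il})\,\beta_{jk}(t_{il})+\epsilon_{ilk},\qquad k=1,\dots,K .
$$
We set $x_{i0}\equiv1$, so the $\beta_{0k}$ are the intercept curves. The working covariance within a subject is
$$
V_i=\sigma^2I+\rho^2\,[R(t_{il},t_{il'})]_{l,l'},\qquad R(t,t')=1+\tfrac12\big(t^{2H}+t'^{2H}-|t-t'|^{2H}\big),
$$
with $0<H<1$. This is the decomposition of Diggle (1988) into measurement error, a random intercept and serial correlation. The serial part is a fractional Brownian motion.

### 2.2 Basis Expansion and Changepoints

Let $\phi_1,\dots,\phi_M$ be B-splines that sum to one. Let $\Phi_j$ have entries $x_{ij}(t_{il})\phi_m(t_{il})$, and put $\Phi=[\Phi_0,\dots,\Phi_p]$. Then
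$$
Y=\sum_{j=0}^p\Phi_jB_j+\Xi+E,
$$
where $B_j\in\mathbb R^{M\times K}$ has columns $b_{jk}$ and $\Xi$ is the approximation error. Write $N$ for the number of visits, $T=N/n$ and $n_0=N/M$. Put
$$
S=\{j\ge1:B_j\ne0\},\quad s=|S|,\quad S_0=S\cup\{0\},\quad P=(s+1)K .
$$

Fix $d>0$, and let $q$ be the smallest integer with $2q-1\ge d$. Write $\nabla_\ell f(m)=f(m+\ell)-f(m)$. Each curve is a smooth trend plus jumps:
$$
b_{jk}(m)=f_{jk}(m)+\sum_{\tau\in\mathcal C_{jk}}\theta_\tau\mathbf 1\{m>\tau\},\qquad |\nabla_\ell^{2q-1}f_{jk}|\le L(\ell/M)^d\ \text{ for all }\ell. \tag{1}
$$
The trend condition holds for samples of a Hölder function of order $d$. The case $L=0$, $d=1$ gives the piecewise constant coefficients targeted by AJL. The gap $\Delta_\tau$ is $1/M$ times the distance from $\tau$ to the nearest other point of $\mathcal C_{jk}\cup\{0,M\}$. Changepoints of different curves may be arbitrarily close.

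### 2.3 The Two-Stage Screening-and-Refinement Framework

We keep the two-stage plan of AJL but change both stages.

**Screening.** Start from $\mathcal A=\{0\}$ and iterate
$$
\hat B\in\arg\min_B\ \frac1{2n_0}\|Y-\Phi B\|_F^2+\lambda\sum_{j\notin\mathcal A}\|B_j\|_F,\qquad
\mathcal A\leftarrow\{0\}\cup\{j:\|\hat B_j\|_F>2\lambda/\underline c\}. \tag{2}
$$
The constant $\underline c$ is defined in Assumption 3. This is a group version of multi-stage convex relaxation (Zhang, 2013).

**Refinement.** Let $z_{jk}$ be the generalized least squares estimate of $b_{jk}$ on the selected blocks, with weight matrix $\mathbb V^{-1}$, where $\mathbb V=\mathrm{diag}(V_i)$. Put
$$
\mathcal I=\Phi_{\mathcal A}^\top\mathbb V^{-1}\Phi_{\mathcal A},\qquad \mathrm{se}(w)^2=w^\top(\mathcal I^{-1})_{jj}\,w .
$$
We treat each curve $z=z_{jk}$ separately. For $\ell=1,2,4,\dots$, let $\mathcal G_\ell$ be the multiples of $\lceil\ell/2\rceil$ in $[q\ell,M-q\ell]$. For $u\in\mathcal G_\ell$, define the contrast
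$$
D_{\ell,u}z=\frac{(-1)^{q-1}}{\ell\binom{2q-2}{q-1}}\sum_{m=1}^{\ell}\nabla_\ell^{2q-1}z(u-q\ell+m).
$$
For $q=1$, it is the difference of two adjacent block means. Its *window* is $[u-\bar\ell,u+\bar\ell]$, where $\bar\ell=q\ell-1$. With $h=\ell/M$ and a level $\delta\in(0,1)$, its threshold is
$$
\zeta_{\ell,u}=Lh^d+\mathrm{se}(D_{\ell,u})\Big\{1+\sqrt{2\log\big(8|\mathcal A|K/(\delta h^2)\big)}\Big\}.
$$
Scale-dependent thresholds follow Dümbgen and Spokoiny (2001). Giving priority to short significant windows, as we do below, follows Baranowski, Chen and Fryzlewicz (2019) and Pilliat, Carpentier and Verzelen (2023).

## 3 Optimization Algorithm

**Algorithm 1 (Screen, Scan and Zoom).**

1. *Screen.* Run (2) for $1+\lceil\log_4p\rceil$ rounds. Set $\hat S=\mathcal A\setminus\{0\}$ and compute the $z_{jk}$.
2. *Scan.* For each curve, visit the pairs $(\ell,u)$ in order of increasing $\ell$. Keep a pair if $|D_{\ell,u}z|>\zeta_{\ell,u}$ and its window is disjoint from all windows kept so far.
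3. *Zoom.* From each kept pair $(\ell,u)$, move to $(\ell',u')$. Here $\ell'=\lceil\ell/2\rceil$, and $u'$ maximizes $|D_{\ell',u'}z|$ over $u'\in\mathcal G_{\ell'}$ with $|u'-u|\le2\bar\ell$. Repeat, and stop after the move made from $\ell=1$. Report the final centre.

The exact constants require a tuned version for piecewise constant curves. Fix a small $\eta>0$ and put $\ell_0=Mh_0$. Let $\psi$ be the kernel of Lemma 3, supported in $[-C_\psi,C_\psi]$. Choose $\eta'>0$ with $\psi\ge1-\eta$ on $[-\eta',\eta']$.

**Algorithm 2 (Tuned Refinement).**

1. *Screen* as in Algorithm 1.
2. *Scan.* Compute $\sum_m\psi((m-u)/\ell_0)\nabla_1z(m)$ at every multiple $u$ of $\lceil\eta'\ell_0\rceil$ for which the kernel fits in the grid. Let $\bar s$ be the largest standard error of these contrasts. Flag those exceeding $(1+\eta)\bar s\sqrt{2\log(|\mathcal A|K/h_0)}$ in absolute value. Link flagged centres within $2C_\psi\ell_0$ of each other, and report one centre per cluster.
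3. *Polish (for exact recovery only).* Zoom from each centre, starting at the smallest dyadic $\ell\ge C_\psi\ell_0+1$, to obtain $\hat\tau$. Let $r_0$ be a large constant integer. Let $\hat\mu_-$ and $\hat\mu_+$ average $z$ over the $\lfloor\sqrt M\rfloor$ indices ending at $\hat\tau-r_0$ and starting at $\hat\tau+r_0+1$, respectively. Report the maximizer, over $|u-\hat\tau|\le r_0$, of
$$
\mathrm{sign}(\hat\mu_+-\hat\mu_-)\sum_{m=u+1}^{\hat\tau+r_0}\Big\{z(m)-\frac{\hat\mu_++\hat\mu_-}2\Big\}.
$$

Both algorithms solve $O(\log p)$ group lasso problems, invert one matrix and evaluate polynomially many contrasts. Neither uses $s$, $J$, the gaps or the jump sizes.

## 4 Theoretical Analysis

Limits are taken as $n\to\infty$, and the other dimensions may vary with $n$. Unless stated otherwise, constants $c,C$ depend only on $d$, $H$ and the constants $C_\rho,\underline c,\bar c$ below.

### 4.1 Assumptions

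**Assumption 1 (Error Distribution).** We have $\rho\le C_\rho\sigma$. Given the design, the subjects are independent, and for all vectors $a_1,\dots,a_K$,
$$
\mathbb E\exp\Big(\sum_ka_k^\top\epsilon_{i\cdot k}\Big)\le\exp\Big(\tfrac12\sum_ka_k^\top V_ia_k\Big).
$$
We call the case of equality the *Gaussian model*.

**Assumption 2 (Sampling Design).** One of the following holds.

- **(A) General design.** The visit times and covariate paths are arbitrary, $\rho=0$, and each column of $\Xi$ has norm at most $\sigma$.
- **(B) Grid design.** The covariates are constant in time, and $\phi_m$ is the indicator of $((m-1)/M,m/M]$. Each subject is seen at each time $m/M$ independently with probability $\nu=T/M$, where $1\le T\le M$. Here $N=nT$ is the expected number of visits, $b_{jk}(m)=\beta_{jk}(m/M)$ and $\Xi=0$. With $x_i=(x_{ij})_{j\in S_0}$, the matrix $G=n^{-1}\sum_ix_ix_i^\top$ has spectrum in $[\underline c,\bar c]$. Either $\nu=1$, or $\max_i\|x_i\|^2\log((s+1)M)=o(n_0)$.

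**Assumption 3 (Restricted Eigenvalues).** With probability tending to one, $\max_j\|\Phi_j\|_{op}^2\le\bar c\,n_0$, and $\|\Phi U\|_F^2\ge\underline c\,n_0\|U\|_F^2$ whenever
$$
\sum_{j\notin A}\|U_j\|_F\le2\sum_{j\in A}\|U_j\|_F\quad\text{for some }A\supseteq S_0\text{ with }|A|\le2s+1 .
$$

**Assumption 4 (Tuning and Selection Strength).** For a large constant $C_\lambda$,
$$
\lambda^2=\frac{C_\lambda}{n_0}\Big\{\sigma^2KM+(\sigma^2+\rho^2\max_iT_i)\log\frac p\delta\Big\},\qquad \min_{j\in S}\|B_j\|_F\ge(1+4/\underline c)\lambda .
$$

Design (A) is the setting of Chen and Ran, with clustered sub-Gaussian errors and an undersmoothed basis. Design (B) ranges from a common grid to sparse random visits. It allows the norm of the error covariance to grow like $T$.

All statements below are conditional on a design that satisfies Assumption 3 and, in case (B), the conclusions of Lemma 1. This event has probability tending to one.

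### 4.2 Non-Asymptotic Analysis

The screening stage finds the active set exactly.

**Theorem 1 (Exact Screening).** Under Assumptions 1–4, $\mathbb P(\hat S=S)\ge1-\delta$.

To state the changepoint result, define
$$
v(h)=\frac{\sigma^2}{Nh}+\frac{\rho^2h^{2H}}n,\qquad
\kappa_\delta(\Delta)=\min_{1/M\le h\le\Delta}\Big\{Lh^d+\sqrt{v(h)\log\frac{eP}{\delta h}}\Big\}.
$$
The two terms of $v$ are equal at $h_0$. We set $h_0=\infty$ if $\rho=0$.

**Theorem 2 (Support Recovery and Structural Localization).** Let Assumptions 1–4 hold, and let there be at most $J$ changepoints. Suppose each satisfies $M\Delta_\tau\ge4q-3$ and $|\theta_\tau|\ge C_0\kappa_\delta(\Delta_\tau)$, for a large constant $C_0$. Then, with probability at least $1-3\delta$, Algorithm 1 returns $\hat S=S$, and in each curve its changepoints correspond one-to-one to the true ones, with
$$
|\hat\tau-\tau|\le\frac{C\sigma^2\log(eJ/\delta)}{n_0\,\theta_\tau^2}.
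$$
In particular, $\hat\tau=\tau$ whenever the right side is less than one.

**Remark 1 (Comparison with AJL).** Take design (A) with $L=0$ and $d=1$. Exact recovery then holds if
$$
\theta_\tau^2\ge C\sigma^2\frac MN\Big\{\log\frac{eJ}\delta+\frac{\log(eP/(\delta\Delta_\tau))}{M\Delta_\tau}\Big\}\quad\text{for all }\tau .
$$
With no spacing condition, the bracket is $O(\log(PM/\delta))$. If changepoints within a curve are $\log(PM)$ knots apart, it is $O(\log(eJ/\delta))$. Chen and Ran require $\log(pMK)$; their normalized coefficients are ours divided by $\sqrt M$. For intercepts they require $\log(MK)$. This is also covered, since the proof applies to the intercept curves alone with $K$ in place of $P$.

Assumption 4 has the order of their displayed beta-min condition when $KM\lesssim\log p$, and is stronger otherwise. However, their Assumption 6 requires both $\sqrt N\lambda_g\to\infty$ and $\sqrt N\lambda_gw_{g,j}\to0$ on $S$. Together these force the norms of the active pilot blocks to diverge, which we do not need.

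We next show that the jump condition cannot be improved. Let $\Theta(\kappa)$ contain the parameters (1) with support $S$ that satisfy Assumption 4 and have at most $J$ changepoints, all with $\Delta_\tau\ge\Delta$ and $|\theta_\tau|\ge\kappa$. A procedure *succeeds at tolerance $r$* if it finds $S$ and matches the changepoints of every curve one-to-one with $|\hat\tau-\tau|<Mr$. Exact recovery is the case $r=1/M$. We assume that $Mr$ and $M\Delta$ are positive integers, and that
$$
r\le\Delta\le1/8,\qquad M\Delta\ge4q-3,\qquad 2\le J\le P/\Delta .
$$

**Theorem 3 (Minimax Jump Size).** Let Assumptions 1–3 hold with design (B), and put
$$
\kappa^*=\kappa_1(\Delta)+\sigma\sqrt{\frac{\log J}{Nr}} .
$$

1. If $\kappa\ge C(\delta)\kappa^*$, Algorithm 1 succeeds with probability at least $1-3\delta$ throughout $\Theta(\kappa)$.
2. If $\kappa\le c\kappa^*$, then in the Gaussian model every procedure fails with probability at least $1/3$ somewhere in $\Theta(\kappa)$, even if it is given $S$.

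**Corollary 1 (Three Regimes).** Let $L,\sigma,\rho>0$ be fixed, let $\Delta$ be bounded away from zero, and let $\log P\le N$. Then
$$
\kappa_1(\Delta)^2\asymp M^{-2d}+\Big(\frac{\log(PN)}{nT}\Big)^{\frac{2d}{2d+1}}+\frac{\log(ePT)}{n\,T^{2H/(2H+1)}} .
$$

**Remark 2 (Jumps Below the Parametric Rate).** The rates of Cai and Yuan (2011) for estimating a mean have the floor $1/n$. For jumps, the third term replaces this floor. Thus jumps much smaller than $n^{-1/2}$ can be found, although the random intercept prevents estimating the curve itself to that accuracy. If $d>H$, the third term overtakes the second at $T\approx n^{(2H+1)/(2(d-H))}$, up to logarithms.

### 4.3 Asymptotic Oracle Property

Our main result gives the constants. Put
$$
c_H=\Gamma(2H+1)\sin(\pi H),\qquad \gamma_H^2=(2H+1)\sin\Big(\frac{\pi}{2H+1}\Big)\,c_H^{1/(2H+1)},
$$
$$
\kappa_{\rm det}=\gamma_H\frac{\rho h_0^H}{\sqrt n}\Big(\sqrt{2\log(P/h_0)}+\sqrt{2\log J}\Big),\qquad
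\kappa_{\rm loc}=\sigma\sqrt{\frac{8M\log J}N}.
$$
Let $\chi_+=\max_j(G^{-1})_{jj}$ and $\chi_-=1/\lambda_{\max}(G)$.

**Theorem 4 (Exact Threshold for Structural Recovery).** Let Assumptions 1–3 hold with design (B), $L=0$ and $d=1$. Let $\sigma,\rho>0$ be fixed, let $\Delta$ be bounded away from zero, and let $T\to\infty$ and $\delta\to0$. Consider either of two goals.

- **(i) Counting and approximate localization:** $r/h_0\to\infty$. Put $\kappa^\sharp=\kappa_{\rm det}$.
- **(ii) Exact recovery:** $r=1/M$ and $J\to\infty$. Put $\kappa^\sharp=\max(\kappa_{\rm det},\kappa_{\rm loc})$.

Then, for each fixed $\varepsilon\in(0,1)$:

1. If $\kappa\ge(1+\varepsilon)\sqrt{\chi_+}\,\kappa^\sharp$, Algorithm 2 with $\eta$ small enough succeeds with probability tending to one, uniformly over $\Theta(\kappa)$.
2. If $\kappa\le(1-\varepsilon)\sqrt{\chi_-}\,\kappa^\sharp$, then in the Gaussian model every procedure fails with probability at least $1/2-o(1)$ somewhere in $\Theta(\kappa)$.

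In particular, $\kappa^\sharp$ is the exact minimax threshold when $\|G-I\|_{op}\to0$.

**Remark 3 (Interpretation).** The threshold does not involve $p$. Dependence enters only through $\kappa_{\rm det}$, which is the same for a common grid and for random visits. For $H=1/2$, the factor in front of the logarithms is $(2\sigma\rho/(n\sqrt T))^{1/2}$. In (ii), $\kappa_{\rm loc}$ is the larger term unless $\log(P/h_0)\gtrsim Mh_0\log J$. The sum of two square roots has the form found for variable selection by Butucea et al. (2018). The constant 8 is the classical one for dating a break under independent noise; see Reale, Price and Robertson (2026).

**Corollary 2 (Oracle Inference).** Let the coefficients be piecewise constant. Assume the exact recovery condition of Theorem 2 with $\delta\to0$, or that of Theorem 4(ii). Then generalized least squares on the selected predictors and segments equals its oracle counterpart with probability tending to one. It therefore inherits any limit law of the oracle. In the Gaussian model with $\Xi=0$, the standardized error of $\hat\beta_{jk}(t)$, $j\in S_0$, about $\phi(t)^\top b_{jk}$ tends to $N(0,1)$.

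## 5 Conclusion

We have replaced the sufficient jump condition of Chen and Ran (2026) by a weaker one. On grid designs it is also necessary, and for dense data we have found its exact constant. Dependence within a subject changes the cost of detecting a jump but not the cost of locating it.

Three limits remain. The procedures use $\sigma,\rho,H,L,d$ and the design constants as tuning inputs. The constants in Theorem 4 differ by the factor $\sqrt{\chi_+/\chi_-}$ for correlated active covariates. We do not claim that Assumption 4 is optimal for variable selection.

## References

- Baranowski, R., Chen, Y. and Fryzlewicz, P. (2019). Narrowest-over-threshold detection of multiple change points and change-point-like features. *JRSS B* 81.
- Berger, M. and Holzmann, H. (2025). Smooth and rough paths in mean derivative estimation for functional data. arXiv:2503.24066.
- Bibinger, M., Neely, C. and Winkelmann, L. (2019). Estimation of the discontinuous leverage effect: evidence from the NASDAQ order book. *J. Econometrics* 209.
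- Butucea, C., Ndaoud, M., Stepanova, N. and Tsybakov, A. (2018). Variable selection with Hamming loss. *Ann. Statist.* 46.
- Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* 39.
- Chen, B. and Ran, M. (2026). A generalized adaptive joint learning framework for high-dimensional time-varying models. arXiv:2601.04499.
- Diggle, P. (1988). An approach to the analysis of repeated measurements. *Biometrics* 44.
- Dümbgen, L. and Spokoiny, V. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29.
- Hastie, T. and Tibshirani, R. (1993). Varying-coefficient models. *JRSS B* 55.
- Hsu, D., Kakade, S. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17.
- Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.
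- Ke, Z. T., Jin, J. and Fan, J. (2014). Covariate assisted screening and estimation. *Ann. Statist.* 42.
- Koike, Y. (2017). Time endogeneity and an optimal weight function in pre-averaging covariance estimation. *Stat. Inference Stoch. Process.* 20.
- Lee, S. and Mykland, P. (2012). Jumps in equilibrium prices and market microstructure noise. *J. Econometrics* 168.
- Lifshits, M. (2012). *Lectures on Gaussian Processes*. Springer.
- Lu, Y., Zhang, T., Wang, Y. and Ran, M. (2026). Group-sparse smoothing for longitudinal models with time-varying coefficients. arXiv:2603.07656.
- Pilliat, E., Carpentier, A. and Verzelen, N. (2023). Optimal multiple change-point detection for high-dimensional data. *Electron. J. Stat.* 17.
- Reale, M., Price, C. and Robertson, B. (2026). Sharp sparsity transitions for dating common mean breaks in panels. arXiv:2612.49789.
- Romano, G., Rigaill, G., Runge, V. and Fearnhead, P. (2022). Detecting abrupt changes in the presence of local fluctuations and autocorrelated noise. *JASA* 117.
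- Song, R. (2026). On detecting multiple simultaneous change-points in high dimensional non-stationary time series. arXiv:2609.15479.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* 51.
- Wang, D., Zhao, Z., Lin, K. and Willett, R. (2021). Statistically and computationally efficient change point localization in regression settings. *JMLR* 22.
- Xu, H., Wang, D., Zhao, Z. and Yu, Y. (2024). Change-point inference in high-dimensional regression models under temporal dependence. *Ann. Statist.* 52.
- Zhang, T. (2013). Multi-stage convex relaxation for feature selection. *Bernoulli* 19.

## Appendix A: Proof of Theoretical Results

From now on, $z$ and $\mathcal I$ are computed on the true set $S_0$. They agree with the algorithm's values on $\{\hat S=S\}$. We intersect with this event and never condition on it. Write $\Psi$ for the standard normal upper tail.

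### Preliminary Results: Variances, Zoom and Optimal Kernels

We have $w^\top(z-b)=a^\top(E_{\cdot k}+\Xi_{\cdot k})$ for a vector $a$ with $a^\top\mathbb Va=\mathrm{se}(w)^2$. Since $\mathbb V\succeq\sigma^2I$, the second term is at most $\mathrm{se}(w)$ in absolute value. Hence
$$
\mathbb P\{|w^\top(z-b)|\ge(1+t)\,\mathrm{se}(w)\}\le2e^{-t^2/2},\qquad t\ge0. \tag{3}
$$

In design (B), regard $R$ as an $M\times M$ matrix and put $\Sigma=\sigma^2\nu^{-1}I+\rho^2R$. If $w$ sums to zero, then
$$
w^\top\Sigma w=\frac{\sigma^2}\nu\|w\|^2-\frac{\rho^2}2\sum_{m,m'}w_mw_{m'}\Big|\frac{m-m'}M\Big|^{2H}. \tag{4}
$$

**Lemma 1 (Information of the Grid Design).** In design (B), there is a sequence $\epsilon_n\to0$, $\epsilon_n\le1/2$, such that the following hold with probability tending to one.

- (a) $\mathcal I\preceq(1+\epsilon_n)\,nG\otimes\Sigma^{-1}$.
- (b) $\mathrm{se}(w)^2\le Cw^\top\Sigma w/n$ for all $w$.
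- (c) If $T\to\infty$ and $\ell=o(M)$, then $\mathrm{se}(w)^2\le(1+o(1))\chi_+w^\top\Sigma w/n$, uniformly over zero-sum $w$ supported on $\ell$ consecutive indices.

*Proof.* Let $V=\sigma^2I+\rho^2R$, and let $O_i$ be the visit set of subject $i$. Let $F_i$ be $V_i^{-1}$ padded with zeros, and put $\bar F=\mathbb EF_i\succ0$. Then $\mathcal I=\sum_ix_ix_i^\top\otimes F_i$ and $\mathbb E\mathcal I=nG\otimes\bar F$. We use the identities
$$
f^\top F_if=\max_{\mathrm{supp}(a)\subseteq O_i}(2a^\top f-a^\top Va)=\min_{y}\Big\{\sigma^{-2}\sum_{m\in O_i}(f-\rho R^{1/2}y)_m^2+\|y\|^2\Big\}.
$$
Moving the expectation inside the minimum gives $\bar F\preceq\Sigma^{-1}$. Next, let $a$ be random, supported on $O_i$, with $\mathbb Ea=w$. The first identity gives $2w^\top f-f^\top\bar Ff\le\mathbb E\,a^\top Va$. Maximizing over $f$,
$$
w^\top\bar F^{-1}w\le\mathbb E\,a^\top Va. \tag{5}
$$

Put $e_m=\mathbf 1\{m\in O_i\}/\nu$. The choice $a_m=e_mw_m$, with $R_{mm}\le2$, yields $\bar F^{-1}\preceq C\Sigma$. Therefore
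$$
F_i\preceq V^{-1}\preceq\nu^{-1}\Sigma^{-1}\preceq C\nu^{-1}\bar F,
$$
and each summand of $\mathcal I$ is at most $Cn_0^{-1}\|x_i\|^2\,\mathbb E\mathcal I$.

We apply the matrix Chernoff bound (Tropp, 2012). For independent positive semidefinite $D\times D$ matrices of norm at most $b$ whose means sum to $I$, the sum has spectrum in $[1-\epsilon,1+\epsilon]$ with probability at least $1-2De^{-\epsilon^2/(3b)}$, for $\epsilon\le1$. By Assumption 2(B), with probability tending to one,
$$
(1-\epsilon_n)\mathbb E\mathcal I\preceq\mathcal I\preceq(1+\epsilon_n)\mathbb E\mathcal I .
$$
For $\nu=1$ this is trivial. It proves (a) and (b), and gives $\mathrm{se}(w)^2\le(1+o(1))\chi_+w^\top\bar F^{-1}w/n$.

For (c), enlarge $\ell$ so that $\nu\ell\to\infty$ while $\ell=o(M)$. Let $I'$ be a block of $\ell$ indices adjacent to, and disjoint from, the block supporting $w$. Put
$$
U=\sum_me_mw_m,\qquad a_m=e_mw_m-\ell^{-1}e_mU\,\mathbf 1\{m\in I'\}.
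$$
The variable $U$ has mean zero, has variance at most $\|w\|^2/\nu$, and is independent of $(e_m)_{m\in I'}$. So $\mathbb Ea=w$ and $\mathbb E\|a\|^2\le(1+1/(\nu\ell))\|w\|^2/\nu$.

Take an independent $Z\sim N(0,R)$ and put $\bar Z=\ell^{-1}\sum_{m\in I'}e_mZ_m$. Then
$$
(a-w)^\top Z=\sum_m(e_m-1)w_m(Z_m-\bar Z).
$$
The terms are uncorrelated. On the support of $w$, we have $\mathbb E(Z_m-\bar Z)^2\le(2\ell/M)^{2H}+2/(\nu\ell)\to0$. Hence $\mathbb E\,a^\top Ra\le w^\top Rw+o(1)\|w\|^2/\nu$, and (5) gives (c). ∎

The weights of $D_{\ell,u}$ sum to zero, occupy $2q\ell$ indices and are $O(1/\ell)$. Lemma 1(b) and (4) therefore give the first bound below. In design (A), it follows from $\mathcal I\succeq\underline c\,n_0\sigma^{-2}I$. The second bound uses $\rho\le C_\rho\sigma$ and $T\le M$, and holds for any fixed $C_1$:
$$
\mathrm{se}(D_{\ell,u})^2\le Cv(\ell/M),\qquad v(h)\le\frac{C\sigma^2}{Nh}\quad\text{if }h\le C_1\max(1/M,h_0). \tag{6}
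$$
For $h_0\le h'\le h\le1$, we have $v(h')\le2(h'/h)^{2H}v(h)$, and so
$$
v(h')\log\frac{eP}{\delta h'}\le C\,v(h)\log\frac{eP}{\delta h}. \tag{7}
$$

Expanding the finite difference gives
$$
\Big|D_{\ell,u}b-\sum_\tau\theta_\tau W\Big(\frac{\tau-u}\ell\Big)\Big|\le L(\ell/M)^d. \tag{8}
$$
Here $W$ linearly interpolates the values $W(a)=(-1)^a\binom{2q-2}{q-1+a}\big/\binom{2q-2}{q-1}$, $a\in\mathbb Z$. Only changepoints in the window contribute. Also $W(0)=1$, $W\ge1/2$ on $[-1/4,1/4]$, and $|W(a)|\le1-1/q$ at nonzero integers. If $M\Delta_\tau>4\bar\ell$, some $u\in\mathcal G_\ell$ has $|u-\tau|\le\lfloor\ell/4\rfloor$. We call it the *witness* of $\tau$ at scale $\ell$.

**Lemma 2 (Accuracy of the Zoom).** Let $\tau$ have jump $\theta$. Let $\ell_1$ be dyadic with
$$
M\Delta_\tau>4\bar\ell_1,\qquad L(\ell_1/M)^d\le|\theta|/(8q),\qquad \ell_1\le C_1\max(1,Mh_0).
$$
For $x\ge1$, outside an event of probability $e^{-x}$, every zoom started at $(\ell,u)$ with $\ell\le\ell_1$ and $|u-\tau|\le\bar\ell$ ends within $C\sigma^2x/(n_0\theta^2)$ of $\tau$. The constant may depend on $C_1$.

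*Proof.* Put $\ell^\circ=C_2\sigma^2x/(n_0\theta^2)$, with $C_2$ large. Consider the event that $|D_{\ell',u'}(z-b)|<|\theta|/(8q)$ for all dyadic $\ell'\in[\ell^\circ,\ell_1]$ and all $u'\in\mathcal G_{\ell'}$ within $6q\ell'$ of $\tau$. Each scale has at most $24q+1$ such points. By (3) and (6), the complement has probability at most $\sum_{\ell'}C\exp(-cC_2x\ell'/\ell^\circ)\le e^{-x}$.

On this event, consider a move from a window containing $\tau$ to a scale $\ell'\ge\ell^\circ$. All candidates lie within $3\bar\ell\le6q\ell'$ of $\tau$. Their windows lie within $4\bar\ell$ of $\tau$, so they contain no other changepoint. By (8), each candidate contrast differs from $\theta W((\tau-u')/\ell')$ by less than $|\theta|/(4q)$.

The witness is a candidate, and its absolute contrast exceeds $|\theta|/4$. A window that misses $\tau$ gives less than $|\theta|/4$. So the new window contains $\tau$.

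If $\ell^\circ\le1$, this applies to every move, and the last move selects $\tau$ because $|W(a)|\le1-1/q$ for $a\ne0$. Otherwise, the zoom passes through a window containing $\tau$ at some scale $\ell<2\ell^\circ$. The remaining moves total less than $4q\ell$, so the error is at most $10q\ell^\circ$. ∎

Let $Z_H$ be a two-sided fractional Brownian motion, and let $\hat\psi(\omega)=\int\psi(t)e^{-i\omega t}dt$. We use two standard consequences of the spectral representation (see Lifshits, 2012):
$$
\mathrm{Var}\int\psi'Z_H=\frac{c_H}{2\pi}\int|\hat\psi|^2|\omega|^{1-2H}d\omega,\qquad
\|g\|_{\mathcal H}^2=\frac1{2\pi c_H}\int|\widehat{g'}|^2|\omega|^{2H-1}d\omega .
$$
Here $\psi,g'\in C_c^\infty$, and $\|g\|_{\mathcal H}$ is the Cameron–Martin norm of $g-g(0)$. Call $g$ a *smooth step* if $g'\in C_c^\infty$, $g(-\infty)=0$ and $g(\infty)=1$.

**Lemma 3 (Optimal Kernel and Least Favourable Step).** For every $\eta>0$, there are $\psi\in C_c^\infty$ with $\psi(0)=1$ and a smooth step $g$ such that
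$$
\mathcal Q(\psi):=\int\psi'^2+\mathrm{Var}\int\psi'Z_H\le(1+\eta)\gamma_H^2,
$$
$$
\mathcal E(g):=\int(\mathbf 1_{(0,\infty)}-g)^2+\|g\|_{\mathcal H}^2\le(1+\eta)\gamma_H^{-2}.
$$

*Proof.* Put $\mathcal F(\omega)=\omega^2+c_H|\omega|^{1-2H}$. The identity $\int_0^\infty y^{a-1}(1+y^b)^{-1}dy=\pi/(b\sin(\pi a/b))$ gives $(2\pi)^{-1}\int\mathcal F^{-1}=\gamma_H^{-2}$.

We have $\mathcal Q(\psi)=(2\pi)^{-1}\int|\hat\psi|^2\mathcal F$. Take $\hat\psi$ proportional to $\varphi/\mathcal F$, where $\varphi\in C_c^\infty(\mathbb R\setminus\{0\})$ is even and $0\le\varphi\le1$. After normalizing $\psi(0)=1$, we get $\mathcal Q(\psi)\le2\pi/\int\varphi\mathcal F^{-1}$. This tends to $\gamma_H^2$ as $\varphi\uparrow1$.

Similarly,
$$
\mathcal E(g)=\frac1{2\pi}\int\Big\{\frac{|1-\widehat{g'}|^2}{\omega^2}+\frac{|\widehat{g'}|^2}{c_H|\omega|^{1-2H}}\Big\}d\omega .
$$
At $\widehat{g'}=c_H/(c_H+|\omega|^{2H+1})$, the integrand equals $1/\mathcal F$. Use even smooth cutoffs to make this function equal to one near the origin and zero near infinity. By dominated convergence, the integral changes arbitrarily little.

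Now $\psi$ and $g'$ are Schwartz functions. Both functionals are continuous in the Schwartz topology, the second on $\{\int g'=1\}$. Truncating and renormalizing gives compact support. ∎

### Proof of Theorem 1 (Exact Screening)

**1. The oracle fit.** Let $\mathcal L$ be the loss in (2), and let $B^o$ minimize it over matrices supported on $S_0$. For $j\in S$, consider $B_j^o-B_j$. For $j\notin S_0$, consider $\nabla_j\mathcal L(B^o)$. By Assumption 3, each has the form $\Pi_j(E+\Xi)$ with $\|\Pi_j\|_{op}^2\le C/n_0$. In particular, $\|\Pi_j\Xi\|_F^2\le CK\sigma^2/n_0$.

The vector $\mathrm{vec}(\Pi_jE)$ is sub-Gaussian with variance proxy $\Omega=I_K\otimes\Pi_j\mathbb V\Pi_j^\top$, and
$$
\|\Omega\|_{op}\le C(\sigma^2+\rho^2\max_iT_i)/n_0,\qquad \mathrm{tr}\,\Omega\le C\sigma^2KM/n_0 .
$$
In design (B), the trace bound holds because row $m$ of $\Pi_j$ involves only visits at time $m/M$, and these belong to distinct subjects.

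By Hsu, Kakade and Zhang (2012), such a vector has squared norm at most $2\,\mathrm{tr}\,\Omega+3t\|\Omega\|_{op}$ with probability at least $1-e^{-t}$. Take $t=\log(p/\delta)$. With probability at least $1-\delta$,
$$
\max_{j\notin S_0}\|\nabla_j\mathcal L(B^o)\|_F\le\lambda/2,\qquad \min_{j\in S}\|B_j^o\|_F\ge4\lambda/\underline c .
$$

**2. Contraction.** Suppose $k_0=|\mathcal A\triangle S_0|\le s$, as holds initially. Put $U=\hat B-B^o$. The optimality condition for (2) gives
$$
\frac{\|\Phi U\|_F^2}{n_0}\le-\langle\nabla\mathcal L(B^o),U\rangle+\lambda\sum_{j\notin\mathcal A}(\|B_j^o\|_F-\|\hat B_j\|_F)
\le\lambda\sum_{j\in\mathcal A\triangle S_0}\|U_j\|_F-\frac\lambda2\sum_{j\notin\mathcal A\cup S_0}\|U_j\|_F .
$$
So Assumption 3 applies with $A=\mathcal A\cup S_0$, and $\|U\|_F\le\lambda\sqrt{k_0}/\underline c$. Each index misclassified by the update has $\|U_j\|_F\ge2\lambda/\underline c$. There are therefore at most $k_0/4$ of them. After $1+\lceil\log_4p\rceil$ rounds there are none. ∎

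### Proof of Theorem 2 (Support Recovery and Structural Localization)

**1. No false windows.** Since $|\mathcal G_\ell|\le2M/\ell$, (3) and a union bound show the following, with probability at least $1-\sum_\ell\delta\ell/(2M)\ge1-\delta$. For all curves and all pairs,
$$
\Big|D_{\ell,u}z-\sum_\tau\theta_\tau W\Big(\frac{\tau-u}\ell\Big)\Big|\le\zeta_{\ell,u}.
$$
On this event, every kept window contains a changepoint.

**2. A scale for each changepoint.** Let $h$ attain $\kappa_\delta(\Delta_\tau)$. By (7), we may assume $h\le\max(1/M,h_0)$ at the cost of a constant factor. Let $\ell_\tau$ be the largest dyadic integer not exceeding $\max(1,Mh/(4q))$. Then $h/(8q)\le\ell_\tau/M\le h$ and $4\bar\ell_\tau<M\Delta_\tau$. By (6), every threshold at this scale is at most $C\kappa_\delta(\Delta_\tau)\le|\theta_\tau|/(8q)$. Hence the witness of $\tau$ exceeds its threshold.

**3. Counting.** The witness window is either kept or meets a kept window of scale at most $\ell_\tau$. In both cases, some kept window of scale at most $\ell_\tau$ lies within $4\bar\ell_\tau$ of $\tau$. It contains a changepoint, and the only possible one is $\tau$. Since kept windows are disjoint, they correspond one-to-one to the changepoints.

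**4. Localization.** Apply Lemma 2 to each changepoint, with $\ell_1=\ell_\tau$ and $x=\log(eJ/\delta)$. Then intersect with the event of Theorem 1. ∎

### Proof of Theorem 3 (Minimax Jump Size)

Part 1 follows from Theorem 2. We prove part 2. In every construction, we add a large known constant to each active curve, so that Assumption 4 holds.

**1. A more informative experiment.** Given $S$, the statistic $z$ is sufficient. It has covariance $\mathcal I^{-1}$ for each outcome, independently across outcomes. By Lemma 1(a), $\mathcal I^{-1}\succeq I\otimes\Sigma/n'$, where $n'=(1+\epsilon_n)n/\chi_-$. So $z$ can be generated by adding noise to $P$ independent curves with laws $N(b,\Sigma/n')$.

Split each hypothesized curve as $b(m)=b^{(1)}(m)+b^{(2)}(m/M)$, with $b^{(2)}(0)=0$. Reveal both
$$
b^{(1)}+\sigma(n'\nu)^{-1/2}\xi\qquad\text{and}\qquad b^{(2)}+\rho\,n'^{-1/2}Z_H,
$$
where $\xi\sim N(0,I_M)$. Their sum on the grid, plus an independent random intercept, has law $N(b,\Sigma/n')$. It therefore suffices to prove lower bounds in this Gaussian shift experiment, whose norm is
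$$
\|b\|_*^2=n'\big\{\nu\sigma^{-2}\|b^{(1)}\|^2+\rho^{-2}\|b^{(2)}\|_{\mathcal H}^2\big\}.
$$
Unless stated otherwise, $b^{(2)}=0$.

A *split step of width $h$* is $\kappa\mathbf 1\{m>\tau\}$ with $b^{(2)}(t)=\kappa g((t-\tau/M)/h)$, for a fixed smooth step $g$. Then $\|b^{(2)}\|_{\mathcal H}^2=\kappa^2h^{-2H}\|g\|_{\mathcal H}^2$. Suppose two split steps in one curve are $yMh$ apart, with $y\ge1$, and their first parts have disjoint supports. Then
$$
|\langle b,b'\rangle_*|\le C_g\,y^{-H}\|b\|_*^2. \tag{9}
$$
To see this, split $\int|\widehat{g'}|^2|\omega|^{2H-1}\cos(y\omega)\,d\omega$ at $|\omega|=1/y$ and integrate the outer part by parts. The result is $O(y^{-2H}+y^{-1})$.

If $\kappa\le c\kappa^*$, then $\kappa$ is at most $2c$ times one of the two terms of $\kappa^*$. We treat them in turn.

**2. The localization term.** Let $J'=\min(J,P\lfloor1/(4\Delta)\rfloor)\ge J/8$. Place $J'$ jumps of size $\kappa$ across the curves, at positions $(3a-2)M\Delta$ with $1\le a\le\lfloor1/(4\Delta)\rfloor$. Move each one to the right by $2Mr-1$ with probability $1/2$, independently. All resulting parameters lie in $\Theta(\kappa)$.

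If some matching succeeds, so does the order-preserving one, and this determines all $J'$ choices. They are independent Gaussian tests with squared separation $\mu^2=n'\nu(2Mr-1)\kappa^2/\sigma^2$. Hence the average success probability is at most
$$
\{1-\Psi(\mu/2)\}^{J'}. \tag{10}
$$
Here $\mu^2\le Cc^2\log J$. For small $c$, $J\Psi(\mu/2)$ is large when $J$ is large, and $\Psi(\mu/2)\ge1/3$ when $J$ is bounded. In both cases, (10) is at most $2/3$.

**3. The detection term.** Put $\Lambda(h)=\sigma\sqrt{\log(eP/h)/(Nh)}$, which is decreasing. Let $h_1$ be the largest $h\le1$ with $Lh^d\le\Lambda(h)$.

If $h_1<1/M$, then $\kappa_1(\Delta)\le CLM^{-d}$ by (6). A step of size $\kappa$ then satisfies the trend condition in (1). The same data distribution arises with zero changepoints and with one, so the failure probability is at least $1/2$.

Otherwise, put $h=\max\{1/M,\min(h_0,h_1,\Delta)\}$. By (6), $\kappa_1(\Delta)\le C\Lambda(h)$. Fix a smooth step with $g'$ supported in $[0,1]$. At least one of three cases holds, and each gives an alternative at any integer $\tau\in[M/4,M/2]$.

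- If $h=\Delta$, use $\kappa\mathbf 1\{\tau<m\le\tau+M\Delta\}$.
- If $h=h_1$, use $\kappa\mathbf 1\{m>\tau\}-\kappa g((m-\tau)/(Mh))$. The differences of its trend are at most $C\kappa\min(1,\ell/(Mh))^{2q-1}\le L(\ell/M)^d$, because $\kappa\le CcLh^d$.
- If $h\ge h_0$, use the split step of width $h$.

In each case, $\mu^2:=\|b\|_*^2\le CNh\kappa^2/\sigma^2\le Cc^2\log(eP/h)$.

If $P\ge1/h$, take $Q=P$ orthogonal alternatives, one per curve. Otherwise, use one curve and locations $\lceil M\sqrt h\rceil$ apart, which gives $Q\gtrsim h^{-1/2}$ alternatives. By disjointness or by (9), their inner products are at most $Ch^{H/2}\mu^2\le Cc^2$. In both cases, $\mu^2\le Cc^2\log(eQ)$.

The $\chi^2$ divergence of their uniform mixture from the model without changepoints is at most
$$
(e^{\mu^2}-1)/Q+e^{Cc^2}-1\le C'c^2 .
$$
A successful procedure distinguishes these two distributions. For small $c$, it therefore fails with probability at least $1/3$ under one of them. ∎

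### Proof of Corollary 1 (Three Regimes)

By monotonicity and (7), the objective defining $\kappa_1(\Delta)$ is everywhere at least a constant times each of $LM^{-d}$, $\Lambda(h_1)$ and $\Lambda(\min(h_0,1))$. At $h=\max\{1/M,\min(h_0,h_1,\Delta)\}$, it is at most a constant times their sum, since $\Lambda(\Delta)\lesssim\Lambda(h_1)$. Finally, $h_1\asymp(\log(PN)/N)^{1/(2d+1)}$ and $h_0\asymp T^{-1/(2H+1)}$. Substitution gives the result. ∎

### Proof of Theorem 4 (Exact Threshold for Structural Recovery)

Put
$$
v_0=\rho^2h_0^{2H}=\frac{\sigma^2}{Th_0},\qquad A_1=\sqrt{2\log(P/h_0)},\qquad A_2=\sqrt{2\log J}.
$$
Then $h_0\to0$, $\ell_0=Mh_0\to\infty$, $A_1\to\infty$ and $A_2\le(1+o(1))A_1$. Constants may now also depend on $\eta$, $\sigma$ and $\rho$.

**1. Upper bound for (i).** The scan weights sum to zero and equal $-\ell_0^{-1}\psi'((m-u)/\ell_0)+O(\ell_0^{-2})$ on $O(\ell_0)$ indices. Riemann sums in (4) give $w^\top\Sigma w=v_0(\mathcal Q(\psi)+o(1))$. By Lemmas 1(c) and 3, eventually
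$$
\bar s\le(1+\eta)\gamma_H\sqrt{\chi_+v_0/n}.
$$

There are $O(e^{A_1^2/2})$ contrasts. By (3), with probability tending to one, none has error above $(1+\eta)A_1\bar s$. Every flagged centre is then within $C_\psi\ell_0$ of a changepoint.

The centre nearest to a changepoint has absolute mean at least $(1-\eta)\kappa$. There are at most $J$ such centres. By (3), with probability tending to one, all their errors are below $(A_2+\eta A_1)\bar s$. For small $\eta$,
$$
(1-\eta)\kappa>\{(1+2\eta)A_1+A_2\}\bar s,
$$
so they are all flagged. Since $M\Delta/\ell_0\to\infty$, clusters and changepoints correspond one-to-one. The errors are at most $C_\psi\ell_0<Mr$.

**2. Upper bound for (ii).** Step 1 places a centre within $C_\psi\ell_0$ of each changepoint. Apply Lemma 2 with $x=2\log J$. Since $\kappa\gtrsim\kappa_{\rm loc}$, with probability at least $1-1/J$ all zooms end within a constant $r_0$ of their changepoints.

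The blocks defining $\hat\mu_-$ and $\hat\mu_+$ then lie in the two segments adjacent to $\tau$. Polishing returns $\tau$ if each of the following contrasts has error less than $\kappa/2$:

- the difference $\hat\mu_+-\hat\mu_-$, whose mean is $\theta_\tau$;
- for each candidate $u\ne\tau$, the average of $z$ over $\min(u,\tau)<m\le\max(u,\tau)$ minus $(\hat\mu_++\hat\mu_-)/2$, whose mean is $\mathrm{sign}(u-\tau)\,\theta_\tau/2$.

Ranging over all possible $\hat\tau$ gives $O(r_0^2)$ deterministic contrasts per changepoint. Each sums to zero, occupies $O(\sqrt M)$ consecutive indices, and has $\|w\|_1\le2$ and $\|w\|^2\le1+o(1)$. By (4) and Lemma 1(c), $\mathrm{se}(w)^2\le(1+o(1))\chi_+\sigma^2/n_0$. By (3), the total failure probability is $O(J^{1-(1+\varepsilon)^2+o(1)})\to0$.

**3. Lower bound at $\kappa_{\rm loc}$.** Suppose $r=1/M$ and $\kappa\le(1-\varepsilon)\sqrt{\chi_-}\,\kappa_{\rm loc}$. In (10), $\mu^2\le(1-\varepsilon+o(1))^2\,8\log J$. Thus $J'\Psi(\mu/2)\to\infty$, and the success probability tends to zero.

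**4. Lower bound at $\kappa_{\rm det}$.** Suppose $\kappa\le(1-\varepsilon)\sqrt{\chi_-}\,\kappa_{\rm det}$. We show that even the numbers of changepoints cannot be recovered.

Use split steps of width $h_0$, with $g$ from Lemma 3. Their common norm satisfies $\mu^2=n'\kappa^2(\mathcal E(g)+o(1))/v_0$. For small $\eta$, this gives $\mu\le(1-\varepsilon/2)(A_1+A_2)$ eventually. Larger jumps remain in $\Theta(\kappa)$. We may therefore take
$$
\mu=(1-\varepsilon')(A_1+A_2)
$$
for any fixed $\varepsilon'\in(0,\varepsilon/2]$.

In every curve, take candidate locations in $[M/4,M/2]$ spaced $\lceil A_1^{3/H}\ell_0\rceil$ apart. There is at least one per curve, and the logarithm of their total number is $A_1^2/2+O(\log A_1)$.

Under the model without changepoints, candidate $a$ has likelihood ratio $\mathcal L_a=\exp(\mu X_a-\mu^2/2)$, where $X_a$ is standard normal. The $X_a$ are jointly Gaussian and independent across curves. By (9), their correlations are at most $\varrho=O(A_1^{-3})$ in absolute value. Let $\bar{\mathcal L}$ be the average of $Q$ of these ratios. The equal-prior Bayes error for testing the corresponding mixture is $\frac12\mathbb E_0\min(1,\bar{\mathcal L})$.

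Passing to a subsequence, assume $A_2/A_1\to c_*\in[0,1]$.

*Case $c_*=0$.* Use all candidates, and truncate the likelihood ratio as in Ingster and Suslina (2003):
$$
\tilde{\mathcal L}=Q^{-1}\sum_a\mathcal L_a\mathbf 1\{X_a\le\mu+\sqrt{A_1}\}.
$$
Then $\mathbb E_0\tilde{\mathcal L}=1-\Psi(\sqrt{A_1})\to1$. Since $\mu^2/2\sim(1-\varepsilon')^2\log Q$,
$$
\mathbb E_0\tilde{\mathcal L}^2\le Q^{-1}e^{\mu^2/2+\mu\sqrt{A_1}}+e^{\varrho\mu^2}\to1 .
$$
So $\tilde{\mathcal L}\to1$ in $L^2$, and the Bayes error tends to $1/2$.

*Case $c_*>0$.* Put $J''=\min(J,P)\ge\Delta J$, so $J''\to\infty$. Form $J''$ disjoint groups of $\lfloor P/J''\rfloor$ curves. Independently in each group, with probability $1/2$, place one jump at a uniformly chosen candidate. Each group has $Q$ candidates, where $\log Q=(A_1^2-A_2^2)/2+o(A_1^2)$.

Put $t=\mu/2+(\log Q)/\mu$. Then $\bar{\mathcal L}\ge1$ whenever $\max_aX_a\ge t$. Moreover,
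$$
\frac t{A_1}\to\frac12\Big\{(1-\varepsilon')(1+c_*)+\frac{1-c_*}{1-\varepsilon'}\Big\}.
$$
The limit equals one at $\varepsilon'=0$ and has derivative $-c_*$ there. Choose $\varepsilon'$ small enough that it is less than one.

Slepian's inequality states that increasing the correlations of standard Gaussian variables makes their maximum stochastically smaller. Compare with the case of constant correlation $\varrho$, and restrict to the event that the common factor is positive. This gives
$$
\mathbb P_0(\max_aX_a\ge t)\ge\tfrac14\min\big\{1,\ Q\,\Psi(t/\sqrt{1-\varrho})\big\}.
$$
Since $\log(J''Q)\sim A_1^2/2$, the Bayes error $p_e$ in one group satisfies $J''p_e\to\infty$. The groups are independent. The probability of deciding all of them correctly is therefore at most $(1-p_e)^{J''}\to0$.

Steps 1 and 2, with Theorem 1, prove part 1. Steps 3 and 4 prove part 2. ∎

### Proof of Corollary 2 (Oracle Inference)

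On the event of exact recovery, the two fits solve the same least squares problem. Their laws therefore differ by $o(1)$ in total variation. In the Gaussian model with $\Xi=0$, the oracle fit is unbiased and exactly normal, with covariance equal to the inverse of its information matrix. ∎
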